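# Imputation Error of the Low Rank Gaussian Copula through the Divergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An imputed value is of little use without some control on its error. For the low rank Gaussian copula with continuous marginals, Zhao and Udell proved an exponential tail bound on the mean squared imputation error. However, their proof takes its probabilistic content from a cited inequality for quadratic forms. This paper gives a self-contained proof of the same bound, with the same constants. A two-line covariance computation identifies the latent error. One application of the divergence theorem then bounds the logarithmic derivative of its tail probability, and integration gives the result. The proof does not diagonalize the error covariance, computes no moment generating function, and has no parameter to optimize.

## 1 Introduction

Incomplete tables are often completed by fitting a probabilistic model and predicting the missing part of each row from the observed part. The low rank Gaussian copula (LRGC) of Zhao and Udell [13] is one such model. It passes each coordinate of a probabilistic principal component analysis (PPCA) vector [12] through a monotone function.

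The main theoretical guarantee for LRGC imputation is [13, Theorem 3], an explicit exponential tail bound on the mean squared error (MSE). Its proof conditions a Gaussian vector, simplifies the conditional moments with the Woodbury identity, and estimates the conditional covariance. It then quotes a concentration inequality for quadratic forms, which carries the main difficulty.

**Our contribution.** We prove the theorem at full strength without quoting any concentration inequality or any lemma of [13].

1. We read the latent error directly from the factor model, so no conditioning formula or matrix inversion identity is needed.
2. We bound its tail by one integration by parts outside a ball. The volume term contains the trace of the covariance, and the boundary term is controlled by its largest eigenvalue. These give the two terms of the theorem.
3. The same step controls the overshoot. Given that the latent error exceeds a level above its root mean square, the excess still has a Gaussian tail.

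**Related work.** The inequality quoted in [13] comes from [1], where it is a simplified form of a result of Hsu, Kakade and Zhang [6]. The Gaussian case follows from Laurent and Massart [7], whose bound is sharpened in [8]. These arguments diagonalize the quadratic form and apply Chernoff's method. The inequality also follows from Gaussian concentration for Lipschitz functions [3, Theorem 5.6], which moves the work into a more general theorem. Zhivotovskiy [14, Lemma 3] gives a variational proof of a sub-Gaussian version, using methods of Catoni and coauthors.

Our argument descends from the classical bound on Mills' ratio [5] and from Stein's integration by parts [11]. Nourdin and Viens [9] use Malliavin calculus to express the Stein kernel of a Gaussian functional, and derive density and tail estimates from it. Our identity (5) is the form their kernel identity takes for a squared norm. Bounding a tail by a density and a Stein kernel is also known [4, Lemma 7], and Saumard [10] proves related Mills-type inequalities, building on [2].

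We claim no novelty for these ideas, or for the orthogonality principle behind Lemma 1. Our observation is that, for a Euclidean norm, the identity is just the divergence theorem, and that integrating the resulting bound in the radius gives exactly the constants of [13]. We have not seen the bound proved this way.

## 2 Notation and background

**Notation.** Fix a partition of $\{1,\dots,p\}$ into observed indices $\mathcal O$ and missing indices $\mathcal M$, with $m=|\mathcal M|\ge1$. A set in a subscript selects entries of a vector or rows of a matrix. We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. For a matrix $\mathbf B$ with $k$ columns, $\lambda_{\max}^2(\mathbf B)$ and $\lambda_{\min}^2(\mathbf B)$ are its extreme squared singular values, that is, the extreme eigenvalues of the $k\times k$ matrix $\mathbf B^\top\mathbf B$.

**Low rank Gaussian copula.** Let $0<\sigma\le1$. Let $\mathbf W\in\mathbb R^{p\times k}$, with $p>k$, have rows of squared norm $1-\sigma^2$. Let $\mathbf g$ apply a monotone function $g_j$ to coordinate $j$.

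**Definition 1** ([13]). We write $\mathbf x\sim\mathrm{LRGC}(\mathbf W,\sigma^2,\mathbf g)$ when
$$
\mathbf x=\mathbf g(\mathbf z),\qquad \mathbf z=\mathbf W\mathbf h+\boldsymbol\epsilon,
$$
for independent $\mathbf h\sim\mathcal N(\mathbf 0,\mathbf I_k)$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_p)$. The imputation and its error are
$$
\hat{\mathbf x}_{\mathcal M}=\mathbf g_{\mathcal M}\big(\mathrm E[\mathbf z_{\mathcal M}\mid\mathbf x_{\mathcal O}]\big),
\qquad
\mathrm{MSE}(\hat{\mathbf x})=\|\hat{\mathbf x}_{\mathcal M}-\mathbf x_{\mathcal M}\|^2/m .
$$

As in [13, Theorem 3], the parameters are fixed and known.

## 3 Low rank Gaussian copula imputation

Section 3.1 describes the latent error and Section 3.2 bounds it. The proofs are given in full in Appendix A.

### 3.1 The latent error and the associated uncertainty

Set
$$
\mathbf M=\sigma^2\mathbf I_k+\mathbf W_{\mathcal O}^\top\mathbf W_{\mathcal O},\qquad
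\mathbf A=\mathbf W_{\mathcal M}\mathbf M^{-1}\mathbf W_{\mathcal O}^\top,\qquad
\mathbf e=\mathbf z_{\mathcal M}-\mathbf A\mathbf z_{\mathcal O}.
$$

**Lemma 1.** *The vector $\mathbf e$ is independent of $\mathbf z_{\mathcal O}$ and has law $\mathcal N(\mathbf 0,\mathbf C)$, where*
$$
\mathbf C=\sigma^2\big(\mathbf I_m+\mathbf W_{\mathcal M}\mathbf M^{-1}\mathbf W_{\mathcal M}^\top\big). \tag{1}
$$

**Imputation uncertainty.** The other two main-text theorems of [13] follow at once, although we do not need them below. Since $\mathbf x_{\mathcal O}$ is a function of $\mathbf z_{\mathcal O}$, Lemma 1 gives
$$
\mathrm E[\mathbf z_{\mathcal M}\mid\mathbf x_{\mathcal O}]=\mathbf A\,\mathrm E[\mathbf z_{\mathcal O}\mid\mathbf x_{\mathcal O}],\qquad
\mathrm{Cov}[\mathbf z_{\mathcal M}\mid\mathbf x_{\mathcal O}]=\mathbf C+\mathbf A\,\mathrm{Cov}[\mathbf z_{\mathcal O}\mid\mathbf x_{\mathcal O}]\,\mathbf A^\top .
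$$
Let $\mu_j$ and $s_j^2$ be the conditional mean and variance of a missing $z_j$.

- For strictly increasing marginals, $z_j$ is conditionally normal. Hence $x_j$ lies between $g_j(\mu_j-z^\star s_j)$ and $g_j(\mu_j+z^\star s_j)$ with probability $1-\alpha$, where $z^\star$ is the standard normal $(1-\alpha/2)$-quantile. This is [13, Theorem 1], where the printed variance should be read as a standard deviation.
- For step function marginals, let $\delta_j>0$ be the distance from $\mu_j$ to the nearest cut point. The imputation is correct whenever $|z_j-\mu_j|<\delta_j$. By Chebyshev's inequality, this has conditional probability at least $1-s_j^2/\delta_j^2$. This is [13, Theorem 2].

### 3.2 Imputation error bound

**Theorem 1** (Zhao and Udell [13, Theorem 3]). *Let $\mathbf x\sim\mathrm{LRGC}(\mathbf W,\sigma^2,\mathbf g)$, with every $g_j$ strictly monotone and $L$-Lipschitz. Put $d=\sigma^2+\lambda_{\min}^2(\mathbf W_{\mathcal O})$. For every $t>0$,*
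$$
\Pr\left[\mathrm{MSE}(\hat{\mathbf x})>L^2\sigma^2\left(\sqrt{1+\frac{1-\sigma^2}{d}}+\sqrt{2\left(1+\frac{\lambda_{\max}^2(\mathbf W_{\mathcal M})}{d}\right)\frac tm}\,\right)^{2}\right]\le e^{-t}. \tag{2}
$$
*The bound also holds conditionally on $\mathbf x_{\mathcal O}$.*

The proof imitates the usual estimate of a scalar normal tail. There, one inserts a weight that is at least one on the tail and makes the integrand a derivative:
$$
\int_r^\infty e^{-y^2/2}\,dy\le\int_r^\infty\frac yr\,e^{-y^2/2}\,dy=\frac{e^{-r^2/2}}r .
$$
For the event $\|\mathbf e\|>r$, the corresponding weight is $(\|\mathbf y\|^2-\operatorname{tr}\mathbf C)/(r^2-\operatorname{tr}\mathbf C)$. It makes the integrand a divergence, so the tail probability is bounded by an integral over the sphere of radius $r$. That integral is in turn bounded by a multiple of the rate at which the tail probability decreases.

## 4 Comparison and conclusion

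Table 1 lists what each route uses to bound the tail of $\|\mathbf e\|$.

**Table 1:** Ingredients of the tail bound.

| Route | Ingredients | Parameters to tune |
|---|---|---|
| Chernoff [6, 7], used in [13] | eigenbasis, rotation invariance, $\chi^2$ moment generating function, estimate of a logarithm, Markov's inequality | one |
| Lipschitz concentration [3] | the sharp Gaussian concentration theorem, Jensen's inequality | inside the cited theorem |
| Variational [14] | entropy duality, Gaussian prior and posteriors, their relative entropy, Markov's inequality | two |
| This paper | divergence theorem, polar coordinates | none |

The simplest self-contained alternative we know is the first route, trimmed to prove only what (2) needs. It is also short, and our gain over it lies mainly in the number of separate ideas. Chernoff's method passes to a transform, factors it, estimates the factors, and returns to the tail by optimizing a parameter. Our proof works with the tail probability throughout and uses a single identity.

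Our proof does use a Gaussian density. It does not give the sub-Gaussian extension in [6] or the refinement involving $\operatorname{tr}(\mathbf C^2)$ in [7]. Neither is part of Theorem 1.

**Conclusion.** The LRGC imputation error bound follows from one orthogonality relation and one integration by parts, with no loss in the hypotheses or the constants.

## Broader Impact

This work makes an existing guarantee easier to check and to teach. The guarantee assumes that the model is correct and its parameters are known. It does not certify imputations from a fitted or misspecified model.

## A Proofs

### A.1 Proof of Lemma 1

Let $\mathbf v=\mathbf M\mathbf h-\mathbf W_{\mathcal O}^\top\mathbf z_{\mathcal O}=\sigma^2\mathbf h-\mathbf W_{\mathcal O}^\top\boldsymbol\epsilon_{\mathcal O}$. Then
$$
\begin{aligned}
\mathrm E[\mathbf v\mathbf z_{\mathcal O}^\top]&=\sigma^2\mathbf W_{\mathcal O}^\top-\sigma^2\mathbf W_{\mathcal O}^\top=\mathbf 0,\\
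\mathrm E[\mathbf v\mathbf v^\top]&=\sigma^4\mathbf I_k+\sigma^2\mathbf W_{\mathcal O}^\top\mathbf W_{\mathcal O}=\sigma^2\mathbf M .
\end{aligned}
$$
The centered, jointly Gaussian vectors $\mathbf v$, $\mathbf z_{\mathcal O}$ and $\boldsymbol\epsilon_{\mathcal M}$ are therefore uncorrelated, and hence independent. The lemma follows because $\mathbf e=\boldsymbol\epsilon_{\mathcal M}+\mathbf W_{\mathcal M}\mathbf M^{-1}\mathbf v$. ∎

### A.2 Proof of Theorem 1

We first prove the tail estimate.

**Lemma 2.** *Let $\mathbf e\sim\mathcal N(\mathbf 0,\mathbf C)$ in $\mathbb R^m$, with $\mathbf C$ positive definite, and let $T(r)=\Pr[\|\mathbf e\|>r]$. If $a,b>0$ satisfy $\operatorname{tr}\mathbf C\le a^2$ and $\mathbf C\preceq b^2\mathbf I_m$, then for every $t>0$,*
$$
T\big(a+b\sqrt{2t}\big)\le e^{-t}\,T(a). \tag{3}
$$

*Proof.* Let $\phi$ be the density of $\mathbf e$, and let $dS$ be surface measure (counting measure if $m=1$). In polar coordinates,
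$$
-T'(r)=\int_{\|\mathbf y\|=r}\phi\,dS\qquad(r>0). \tag{4}
$$
Since $\mathbf C\nabla\phi=-\phi\,\mathbf y$, we have $\operatorname{div}(\phi\,\mathbf C\mathbf y)=(\operatorname{tr}\mathbf C-\|\mathbf y\|^2)\,\phi$. Apply the divergence theorem on $\{\|\mathbf y\|>r\}$, whose outward normal is $-\mathbf y/r$. There is no flux at infinity, because $\phi$ decays faster than any power. Thus
$$
\int_{\|\mathbf y\|>r}\big(\|\mathbf y\|^2-\operatorname{tr}\mathbf C\big)\,\phi\,d\mathbf y
=\int_{\|\mathbf y\|=r}\frac{\mathbf y^\top\mathbf C\mathbf y}{r}\,\phi\,dS. \tag{5}
$$
For $r\ge a$, the left side is at least $(r^2-a^2)T(r)\ge r(r-a)T(r)$. By (4), the right side is at most $-b^2r\,T'(r)$. Since $T>0$,
$$
(\log T)'(r)\le-\frac{r-a}{b^2}\qquad(r\ge a).
$$
Integrating from $a$ to $a+b\sqrt{2t}$ gives (3). ∎

*Proof of Theorem 1.* By strict monotonicity, $\mathbf x_{\mathcal O}$ and $\mathbf z_{\mathcal O}$ determine each other. Lemma 1 then gives $\mathrm E[\mathbf z_{\mathcal M}\mid\mathbf x_{\mathcal O}]=\mathbf A\mathbf z_{\mathcal O}=\mathbf z_{\mathcal M}-\mathbf e$. By the Lipschitz condition,
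$$
\mathrm{MSE}(\hat{\mathbf x})\le L^2\|\mathbf e\|^2/m .
$$
Since $\mathbf M\succeq d\,\mathbf I_k$, Eq. (1) gives
$$
\sigma^2\mathbf I_m\preceq\mathbf C\preceq\sigma^2\big(\mathbf I_m+\mathbf W_{\mathcal M}\mathbf W_{\mathcal M}^\top/d\big).
$$
The rows of $\mathbf W_{\mathcal M}$ have squared norm $1-\sigma^2$, so the trace and the largest eigenvalue of the right side are
$$
a^2=\sigma^2m\left(1+\frac{1-\sigma^2}{d}\right),\qquad
b^2=\sigma^2\left(1+\frac{\lambda_{\max}^2(\mathbf W_{\mathcal M})}{d}\right).
$$
The threshold in (2) equals $L^2(a+b\sqrt{2t})^2/m$. The event in (2) therefore implies $\|\mathbf e\|>a+b\sqrt{2t}$, which has probability at most $e^{-t}$ by Lemma 2. Because $\mathbf e$ is independent of $\mathbf x_{\mathcal O}$, the same bound holds conditionally on $\mathbf x_{\mathcal O}$. ∎

**Overshoot.** Lemma 2 allows any $a\ge\sqrt{\operatorname{tr}\mathbf C}$. At every such level, (3) says
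$$
\Pr\big[\|\mathbf e\|>a+b\sqrt{2t}\ \big|\ \|\mathbf e\|>a\big]\le e^{-t},
$$
which is the third claim in the introduction.

**The noiseless case.** If $\sigma=0$ is admitted, then (2) is defined only when $d>0$. In that case $\mathbf M$ is invertible and $\mathbf v=\mathbf 0$. Hence $\mathbf e=\mathbf 0$, the imputation is exact, and (2) holds trivially.
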